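# Joint Curve Registration and Classification with Latent Warping Functions: A Sharp Condition for the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional logistic regression is often applied to curves whose time scales must be estimated. For a two-level model of this kind, Tang, Zeng, Shi and Kim (2020) state that the functional coefficient is estimated at the classical rate $N^{-(2\gamma-1)/(\alpha+2\gamma)}$, but their proof uses the exactly aligned curves. We determine when this rate can be attained from the observed data. The warping functions are latent and nonlinear, the mean curve is unknown, and each curve has noise level $\sigma$ and is measured at $n$ points. A marginal likelihood estimator has squared error of order at most $N^{-(2\gamma-1)/(\alpha+2\gamma)}+\sigma^{2\gamma-1}+n^{-(2\gamma-1)/\alpha}$, and the exponent of $\sigma$ is optimal. The classical rate is attainable if and only if $\sigma\lesssim N^{-1/(\alpha+2\gamma)}$ and $n\gtrsim N^{\alpha/(\alpha+2\gamma)}$. For fixed $\sigma$, no polynomial rate is uniformly attainable. The results hold for every $\gamma>1/2$ and need no spacing of eigenvalues.

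## 1 Introduction

Movement trajectories, growth records and many other measurements are naturally treated as functions, and generalized functional linear models (Müller and Stadtmüller, 2005) are a standard tool for classifying them. Suppose that the covariance eigenvalues decay as $l^{-\alpha}$ and the coefficients of the slope as $l^{-\gamma}$. The optimal squared error from $N$ curves is then $N^{-(2\gamma-1)/(\alpha+2\gamma)}$. Hall and Horowitz (2007) proved this for linear regression, and Dou et al. (2012) for exponential families. For linear regression with discrete noisy measurements, Zhou et al. (2023) and Yan and Yao (2026) studied the role of the sampling frequency, the latter obtaining minimax rates from sparse to dense designs. In all this work the curves share one time scale.

In practice the same feature often occurs at different times in different subjects. Rønn (2001), Gervini (2015) and Raket et al. (2016) treated the warping functions as random effects in a likelihood. Chakraborty and Panaretos (2021) established nonparametric identifiability for amplitude variation of rank one and gave counterexamples at rank two. Minimax results are available for a mean curve under random shifts; see Bigot and Gadat (2010), Bandeira et al. (2020) and Dou et al. (2022). These rely on the fact that shifts act diagonally on Fourier coefficients, which fails for nonlinear warps.

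Tang et al. (2020) combined a registration model with a functional logistic regression. Their Theorem 3 gives the classical rate when $\gamma>\alpha/2+1$ and the eigenvalues are well spaced, and they conclude that alignment leaves the rate unchanged. However, the principal component scores in their proof are computed from complete curves aligned by the true warping functions. The cost of not knowing these functions is left open.

We answer this question for a smooth Gaussian version of their model, giving a necessary and sufficient condition for the classical rate and the optimal exponent of the registration term. To our knowledge, no such result was available for regression on curves with latent nonlinear warps. It is not a perturbation of the case of known warps. However small $\sigma$ is, a change of order $\sigma$ in a warp can be offset by a change of order one in the standardized predictor.

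Sect. 2 contains the model, the estimator, the prediction rule and the theorems. Sect. 3 gives an example and Sect. 4 a discussion. The technical conditions and all proofs are in the supplementary material at the end.

## 2 The joint curve registration and classification models

### 2.1 Model specification

Consider $N$ independent subjects. At the first level,

$$x_i(t)=\tau(g_{w_i}(t))+\sigma r_i(t),\qquad x_{ij}=x_i(j/n)+\sigma\epsilon_{ij},\quad j=1,\dots,n.\tag{1}$$

The unknown mean curve $\tau$ lies in a finite-dimensional space of smooth functions on $[0,1]$. The process $r_i$ is centred Gaussian with Matérn spectral density $\rho_1(\rho_2+\omega^2)^{-\alpha/2}$, where $\alpha>1$. The errors $\epsilon_{ij}$ are independent $N(0,\rho_3)$. We take $\sigma$ and $\rho=(\rho_1,\rho_2,\rho_3)\in(0,\infty)^3$ as known until Theorem 4.

The warping functions and the density of the latent vectors $w_i$ are

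$$g_w(t)=t+\sum_{j=1}^d w_j\psi_j(t),\qquad p_h(w)\propto\exp\{-w^Thw-(R^2-|w|^2)^{-1}\},\tag{2}$$

on the ball $W=\{|w|\le R\}$, with an unknown symmetric matrix $h$. The taper keeps every $g_w$ increasing, and $E g_w$ is the identity.

The predictor at the second level is the aligned, centred and standardized curve $X_i=\sigma^{-1}(x_i\circ g_{w_i}^{-1}-\tau)=r_i\circ g_{w_i}^{-1}$. Given the first-level variables and scalar covariates $v_i$,

$$y_i\sim\text{Bernoulli}(\mu(\eta_i)),\qquad \eta_i=v_i^Tb+\langle X_i,\beta\rangle,\qquad \mu(z)=(1+e^{-z})^{-1}.\tag{3}$$

Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$. We observe only $y_i$ and $D_i=(v_i,x_{i1},\dots,x_{in})$. We treat one coordinate of the curve, and group differences enter through (3).

Let $\Gamma_h$ be the covariance operator of $X_i$, with eigenpairs $(\lambda_l^h,\phi_l^h)$. We show below that $\lambda_l^h\asymp l^{-\alpha}$. As in Tang et al. (2020), the functional coefficient belongs to

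$$\mathcal B_h=\{\beta:\ |\langle\beta,\phi_l^h\rangle|\le Al^{-\gamma}\text{ for all }l\},$$

but we allow any $\gamma>1/2$. Let $\Theta$ be the set of parameters $\theta=(\tau,h,b,\beta)$ with $\tau$ and $h$ in fixed compact sets, $|b|\le A$ and $\beta\in\mathcal B_h$. Write $P_\theta$ for the law of $(D,y)$. Throughout,

$$K_N=N^{1/(\alpha+2\gamma)},\qquad e^{-K_N}\le\sigma\le1,\qquad \delta=\sigma^{\alpha/2}+n^{-1/2}.$$

### 2.2 Estimation procedure

We integrate the warps out. Given $(v,w)$, the measurements and $\eta$ are jointly Gaussian, so the likelihood of one subject is the $(d+1)$-dimensional integral

$$L_\theta(D,y)=\int_W f_\theta(x_1,\dots,x_n\mid w)\,E_\theta\big[\mu(\eta)^y\{1-\mu(\eta)\}^{1-y}\mid w,D\big]\,p_h(w)\,dw,$$

where $f_\theta$ is the Gaussian density of the measurements. Put $\|u\|_*^2=\operatorname{Var}\langle r,u\rangle$ and

$$\Delta(\theta,\tilde\theta)=\sigma^{-1}\|\tau-\tilde\tau\|+|h-\tilde h|+|b-\tilde b|+\|\beta-\tilde\beta\|_*.$$

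The estimator $\hat\theta$ maximizes $\prod_iL_\theta(D_i,y_i)$ over a smallest $(K_N/N)^{1/2}$-net of $(\Theta,\Delta)$.

### 2.3 Prediction

For a new subject, the class probability given the observed data is $\pi_\theta(D)=L_\theta(D,1)/\{L_\theta(D,0)+L_\theta(D,1)\}$. We predict $y=1$ when $\pi_{\hat\theta}(D)\ge1/2$.

### 2.4 Theoretical properties

Assumptions (A1)–(A3) of the supplementary material are smoothness and independence conditions. Assumption (A4) says that no direction of $\beta$ is confounded with the warp for every $w$. Constants do not depend on $N$, $n$, $\sigma$ or $\theta$, and $d_H$ is the Hellinger distance, with $d_H^2=\int(\sqrt p-\sqrt q)^2$.

**Theorem 1 (Quantitative identifiability).** *Under (A1)–(A4) there is $\delta_0>0$ such that, for $\delta\le\delta_0$ and $\theta,\tilde\theta\in\Theta$,*

$$\min\{1,\sigma^{-1}\|\tau-\tilde\tau\|\}+|h-\tilde h|+|b-\tilde b|+\|\beta-\tilde\beta\|_*\lesssim d_H(P_\theta,P_{\tilde\theta})+\delta\|\beta-\tilde\beta\|.$$

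*This remains true if the restriction $\beta\in\mathcal B_h$ is replaced by a fixed bound on $\|\beta\|$.*

Thus the law of the observed data controls both levels of the model, apart from frequencies of $\beta$ above $\min(\sigma^{-1},n^{1/\alpha})$.

**Theorem 2.** *Under (A1)–(A4),*

$$\sup_{\theta\in\Theta}E_\theta\|\hat\beta-\beta\|^2\lesssim N^{-(2\gamma-1)/(\alpha+2\gamma)}+\sigma^{2\gamma-1}+n^{-(2\gamma-1)/\alpha}.$$

The first term is the rate of Tang et al. (2020). The other two are due to registration and to discrete measurement. Let $\mathcal R=\inf_{\tilde\beta}\sup_\Theta E_\theta\|\tilde\beta-\beta\|^2$, with the infimum over all estimators.

**Theorem 3.** *Under (A1)–(A3), for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $N$ and all $n$ and $\sigma$,*

$$\mathcal R\ge c_\varepsilon\big\{N^{-(2\gamma-1)/(\alpha+2\gamma)}+N^{-\varepsilon}\sigma^{2\gamma-1}\big\}.$$

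*Under (A1)–(A4), along any sequences $\sigma=\sigma_N$ and $n=n_N$,*

$$\mathcal R\lesssim N^{-(2\gamma-1)/(\alpha+2\gamma)}\quad\Longleftrightarrow\quad\sigma\lesssim N^{-1/(\alpha+2\gamma)}\ \text{ and }\ n\gtrsim N^{\alpha/(\alpha+2\gamma)}.$$

The lower bounds hold even when $\tau$, $h$ and $b$ are known. If $\sigma\asymp N^{-a}$ with $a\ge0$ and $n\gtrsim N^{\alpha/(\alpha+2\gamma)}$, Theorems 2 and 3 give

$$\mathcal R=N^{-(2\gamma-1)\min\{a,\,1/(\alpha+2\gamma)\}+o(1)}.$$

For fixed $\sigma$ there is no polynomial rate, however densely the curves are measured. Class probabilities do not suffer this loss.

**Corollary 1.** *Under (A1)–(A3), for all $n$ and $\sigma$ and an independent new subject,*

$$\sup_\Theta E_\theta\{\pi_{\hat\theta}(D)-\pi_\theta(D)\}^2\lesssim N^{-(\alpha+2\gamma-1)/(\alpha+2\gamma)}.$$

Finally, suppose that $\rho$ is only known to lie in a compact subset of $(0,\infty)^3$, so that only the order of magnitude of the noise is known. Include $\rho$ in $\theta$ and add $\sqrt n\,|\rho-\tilde\rho|$ to $\Delta$, computing $\|\cdot\|_*$ at any fixed value of $\rho$.

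**Theorem 4.** *Suppose that the mean curves and the $\psi_j$ are polynomials, that $\log n\le K_N$, and that (A1)–(A4) hold at the true $\rho$. Then the bound of Theorem 2 holds for this estimator.*

## 3 An example

Let the mean curves be nonconstant polynomials, let $\psi_j(t)=t^j(1-t)$, and take $R$ small. Let $\alpha$ be an even integer, which covers the Matérn processes of half-integer smoothness. Then (A1) and (A2) hold, and Remark 1 below verifies (A4). Theorem 4 therefore applies with the mean curve, the warp distribution and the variance parameters all unknown.

For $\alpha=\gamma=4$, the classical rate $N^{-7/12}$ is attainable exactly when $\sigma\lesssim N^{-1/12}$ and $n\gtrsim N^{1/3}$. With such $n$ and $\sigma=N^{-1/24}$, the optimal rate is $N^{-7/24+o(1)}$.

## 4 Discussion

Latent warps leave the classical rate unchanged exactly when the timing uncertainty $\sigma$ is at most of the order of $1/K_N$, the finest scale that an optimal estimator has to resolve.

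Some limitations remain. Beyond the threshold, the two bounds on the registration term differ by a factor $N^\varepsilon$. We do not claim that the term in $n$ is sharp below its threshold. We use the Gaussian first level and independence of the scalar covariates, so our theorems do not cover every predictor law allowed by Tang et al. (2020) for exactly aligned curves. The lower bounds concern uniform rates and smooth mean curves; a mean curve with corners may carry more timing information. We have not studied computation or carried out numerical experiments.

## References

- Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math Stat Learn*, 2:25–75.
- Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann Stat*, 38:2422–2464.
- Chakraborty, A. and Panaretos, V. M. (2021). Functional registration and local variations: identifiability, rank, and tuning. *Bernoulli*, 27:1103–1130.
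- Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl Comput Harmon Anal*, 1:54–81.
- Dou, W. W., Pollard, D. and Zhou, H. H. (2012). Estimation in functional regression for general exponential families. *Ann Stat*, 40:2421–2451.
- Dou, Z., Fan, Z. and Zhou, H. H. (2022). Rates of estimation for high-dimensional multi-reference alignment. arXiv:2205.01847.
- Gervini, D. (2015). Warped functional regression. *Biometrika*, 102:1–14.
- Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math USSR Sb*, 64:85–96.
- Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann Stat*, 35:70–91.
- Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III*. Springer.
- Müller, H.-G. and Stadtmüller, U. (2005). Generalized functional linear models. *Ann Stat*, 33:774–805.
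- Raket, L. L., Grimme, B., Schöner, G., Igel, C. and Markussen, B. (2016). Separating timing, movement conditions and individual differences in the analysis of human movement. *PLOS Comput Biol*, 12(9).
- Rønn, B. B. (2001). Nonparametric maximum likelihood estimation for shifted curves. *J R Stat Soc B*, 63:243–259.
- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J Am Stat Assoc*, 62:626–633.
- Tang, L., Zeng, P., Shi, J. Q. and Kim, W.-S. (2020). Joint curve registration and classification with two-level functional models. arXiv:2011.02304.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann Stat*, 23:339–362.
- Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
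- Zhou, H., Yao, F. and Zhang, H. (2023). Functional linear regression for discretely observed data: from ideal to reality. *Biometrika*, 110:381–393.

## Supplementary material: assumptions and technical proofs

The Cameron–Martin space $H$ of $r$ is the Sobolev space $H^{\alpha/2}[0,1]$ with an equivalent norm. Its dual $H^*$ has norm $\|\cdot\|_*$, and the inclusions $H\subset L^2\subset H^*$ are compact. The covariance operator $S$ of $r$ is an isometry from $H^*$ onto $H$. For $f\in H$ we write $\langle r,f\rangle_H$ for the Gaussian variable $\langle r,S^{-1}f\rangle$.

For $u\in H^*$ define $u_w$ by $\langle f,u_w\rangle=\langle f\circ g_w^{-1},u\rangle$. For functions, $u_w=(u\circ g_w)g_w'$. Then $\langle X,u\rangle=\langle r,u_w\rangle$. Put

$$\tau^w=\tau\circ g_w,\qquad\Psi=\operatorname{span}(\psi_1,\dots,\psi_d),\qquad T_w=\{(\tau'\circ g_w)e:e\in\Psi\}.$$

Thus $T_w$ is the tangent space of $w\mapsto\tau^w$. We assume the following.

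**(A1).** The $\psi_j\in C^\infty[0,1]$ are linearly independent and vanish at $0$ and $1$. Also $\psi_1>0$ on $(0,1)$, and $g_w'>0$ on $[0,1]$ for all $w\in W$. The matrix $h$ ranges over a compact set.

**(A2).** The mean curve ranges over a compact subset of a finite-dimensional subspace of $C^\infty[0,1]$. No member of this subset is constant on an interval.

**(A3).** The variables $v,w,r,\epsilon$ are independent. The vector $v$ has a fixed law, is bounded, includes an intercept, and $Evv^T$ is nonsingular.

**(A4).** For each $\tau$, the only $u\in H^*$ with $Su_w\in T_w$ for all $w\in W$ is $u=0$.

**Remark 1.** Assumption (A4) holds if $\alpha$ is even and $\tau$ and the $\psi_j$ are polynomials. On $(0,1)$, a multiple of $(\rho_2-d^2/dt^2)^{\alpha/2}$ inverts $S$, and it preserves the degree of a polynomial. Let $q=\deg\tau$ and let $m$ be the largest degree in $\Psi$. If $u\ne0$ violated (A4), the case $w=0$ would make $u$ a polynomial of degree at least $q+1$ on $(0,1)$. For $\deg g_w=m$, the degree of $u_w$ would then exceed $qm$. But elements of $T_w$ have degree at most $qm$.

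We fix a sufficiently regular orthonormal wavelet basis of $L^2[0,1]$, ordered by scale (Cohen et al., 1993). Its coefficients satisfy $\|f\|_{H^s}^2\asymp\sum l^{2s}f_l^2$ for $0\le s\le\alpha/2+d+1$, and by duality $\|u\|_*^2\asymp\sum l^{-\alpha}u_l^2$. Let $\Lambda_J$ project onto its first $J$ elements. Composition with $g_w$ or $g_w^{-1}$ is bounded on each Sobolev space, uniformly in $w$. With the min–max principle this gives

$$\langle u,\Gamma_hu\rangle=E\|u_w\|_*^2\asymp\|u\|_*^2,\qquad\lambda_l^h\asymp l^{-\alpha}.\tag{4}$$

A bar denotes the step function formed from values at the points $j/n$. The measurements thus form $\bar x=\overline{\tau^w}+\sigma\xi$, with $\xi=\bar r+\bar\epsilon$. The Sobolev inequality on each cell gives $\|\bar f-f\|\lesssim n^{-\min(\alpha/2,1)}\|f\|_H$. Hence

$$\operatorname{Var}\langle\xi-r,u\rangle\lesssim\|u\|^2/n,\qquad E\|\xi-r\|_*^2\lesssim1/n.\tag{5}$$

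The second bound follows by summing the first over an orthonormal basis of $H$.

**Lemma 1.** *Let $\tau$ and $\tilde\tau$ satisfy (A2).*

*(i) $\|\tau^w-\tau^{w'}\|_*\gtrsim|w-w'|$. For large $n$ the same holds for the step functions.*

*(ii) If every $\tilde\tau^w$ equals some $\tau^{w'}$, then $\tilde\tau=\tau$.*

*(iii) If $f\circ g_w\in T_w$ for all $w\in W$, then $f=0$.*

**Proof.** We use the local variation argument of Chakraborty and Panaretos (2021). If $\tau\circ g=\tau\circ\tilde g$ for increasing diffeomorphisms of $[0,1]$, then $V\circ g=V\circ\tilde g$ for the strictly increasing function $V(t)=\int_0^t|\tau'|$. So $g=\tilde g$. Thus $w\mapsto\tau^w$ is injective. Its derivative is also injective, because $\tau'\neq0$ on a dense set. Compactness gives (i), and discretization changes the left side by $O(|w-w'|/n)$.

In (ii), taking $w=0$ gives $\tilde\tau=\tau\circ(\mathrm{Id}+e_0)$ with $e_0\in\Psi$. In (iii), it gives $f=\tau'e_0$ with $e_0\in\Psi$. In either case the hypothesis then implies $e_0\circ g_w\in\Psi$ for all $w$.

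Differentiating at $w=0$ shows that multiplication by $e_0'$ maps $\Psi$ into itself. Its characteristic polynomial $P$ satisfies $P(e_0')e_0=0$. Therefore $e_0'$ is constant on each component of $\{e_0\ne0\}$. Since $e_0$ vanishes at both ends of such a component, $e_0=0$. $\square$

The next lemma describes what remains observable as the noise vanishes. Let $\sigma_k\to0$, $n_k\to\infty$ and $\tau_k\to\tau$. Generate the corresponding data $D_k$ from one set of variables $(v,w,r,\epsilon)$, with $w\sim p_h$. Let $Q_w$ be the orthogonal projection in $H^*$ with kernel $T_w$. Let $\mathcal F$ be the $\sigma$-field generated by $(v,w,Q_wr)$.

**Lemma 2.** *(i) There is a $D_k$-measurable $\hat w$ with $\hat w-w=O_p(\sigma_k)$.*

*(ii) If $Z_k\to Z$ weakly in $L^2$ and $E|E(Z_k\mid D_k)|\to0$, then $E(Z\mid\mathcal F)=0$.*

*(iii) Let $f\in H$, possibly depending on $w$, and let $f^\perp$ be its component $H$-orthogonal to $T_w$. Given $\mathcal F$, the variable $\langle r,f\rangle_H$ is Gaussian with mean $\langle r,f^\perp\rangle_H$ and variance $\|f-f^\perp\|_H^2$.*

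**Proof.** Let $\hat w$ minimize $\|\bar x-\overline{\tau_k^{w'}}\|_*$ over $w'\in W$. Lemma 1(i) gives $|\hat w-w|\lesssim\sigma_k\|\xi\|_*$, which proves (i). Define the observable residual

$$\hat\xi=\sigma_k^{-1}\big(\bar x-\overline{\tau_k^{\hat w}}\big)=\xi+\sigma_k^{-1}\,\overline{\tau_k^w-\tau_k^{\hat w}}.\tag{6}$$

By Taylor's formula, the last term is within $o_p(1)$ of an element of $T_w$ of size $O_p(1)$. With (5), this gives $Q_{\hat w}\hat\xi\to Q_wr$ in probability in $H^*$. For bounded continuous $F$ it follows that

$$E\{ZF(v,w,Q_wr)\}=\lim E\{Z_kF(v,\hat w,Q_{\hat w}\hat\xi)\}=0,$$

which proves (ii).

For (iii), condition on $w$. The vector $Q_wr$ is unchanged when the $H$-projection of $r$ on $T_w$ is subtracted from $r$. It is therefore independent of that projection. On the other hand, $S^{-1}f^\perp$ annihilates $T_w$, so it is an $H^*$-limit of smooth functions $u$ that annihilate $T_w$. For these, $\langle r,u\rangle=\langle Q_wr,u\rangle$. Hence $\langle r,f^\perp\rangle_H$ is $\mathcal F$-measurable. $\square$

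**Lemma 3.** *(i) If the slopes are bounded in $L^2$ and $\Delta=\Delta(\theta,\tilde\theta)\le1$, then for each fixed $q\ge1$,*

$$\|dP_\theta/dP_{\tilde\theta}-1\|_{L^q(P_{\tilde\theta})}\lesssim\Delta.$$

*(ii) Let $\Pi_J^h$ project onto $\phi_1^h,\dots,\phi_J^h$. For $\beta\in\mathcal B_h$ and any $\tilde h$,*

$$\|\beta-\Pi_J^{\tilde h}\beta\|\lesssim J^{1/2-\gamma}+J^{\alpha/2}|h-\tilde h|.$$

**Proof.** (i) Consider the complete data $(v,w,x(\cdot),\epsilon,y)$. The density of $w$ contributes $O(\Delta)$ to the log-likelihood ratio. The curve contributes a Cameron–Martin term for a shift of norm $O(\Delta)$. The label contributes at most

$$|\eta-\tilde\eta|=|v^T(b-\tilde b)+\langle\tilde X,\beta-\tilde\beta\rangle+\sigma^{-1}\langle\tilde\tau-\tau,\beta\rangle|.$$

The total is at most $C\Delta(1+|Z_1|+|Z_2|)$ in absolute value, with $Z_1,Z_2$ standard normal under $\tilde\theta$. This proves the bound for the complete data, and Jensen's inequality transfers it to $(D,y)$.

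(ii) We may take $J$ large. Choose $J_0\asymp J$ with $\lambda_{J_0}^h\ge2\lambda_{J+1}^{\tilde h}$, and put $Y=(I-\Pi_J^{\tilde h})\Pi_{J_0}^h$. Since $p_h/p_{\tilde h}=1+O(|h-\tilde h|)$,

$$|\langle u,(\Gamma_h-\Gamma_{\tilde h})u'\rangle|\lesssim|h-\tilde h|\,\|u\|_*\|u'\|_*.$$

By (4), the operator $Y\Gamma_h-\Gamma_{\tilde h}Y=(I-\Pi_J^{\tilde h})(\Gamma_h-\Gamma_{\tilde h})\Pi_{J_0}^h$ has norm $O(|h-\tilde h|J^{-\alpha/2})$. As in the Davis–Kahan argument, multiply on the right by $\Gamma_h^{-1}\Pi_{J_0}^h$ to get $\|Y\|\le\|Y\|/2+C|h-\tilde h|J^{\alpha/2}$. Finally, $\|\beta-\Pi_{J_0}^h\beta\|\lesssim J^{1/2-\gamma}$. $\square$

**Lemma 4.** *Fix $h$, $M>0$ and $0<\iota\le1/2$. Let $I$ be the interval of length $\iota$ centred at $1/2$. For large $K$, the class $\mathcal B_h$ contains at least $e^K$ slopes with pairwise squared distances $\gtrsim K^{1-2\gamma}$. Each is within $O(K^{-M})$ in $L^2$ of a function*

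$$\beta^\circ(t)=\operatorname{Re}\sum_{\omega\in\Omega}a_\omega\chi_\omega(t)e^{i\omega t},\qquad|a|^2\lesssim K^{1-2\gamma}.\tag{7}$$

*Here $\Omega\subset[K,(1+\iota)K]$ is $1$-separated, and the $\chi_\omega$ are supported in $I$ and uniformly bounded in every $C^m$.*

**Proof.** For any such amplitudes, the squared Fourier transform of $\sum a_\omega\chi_\omega e^{i\omega\cdot}$ at $z$ is at most $C_m\sum a_\omega^2(1+|z-\omega|)^{-m}$ for every $m$. Hence, for every real $s$,

$$\Big\|\sum a_\omega\chi_\omega e^{i\omega\cdot}\Big\|_{H^s(\mathbb R)}\lesssim K^s|a|.\tag{8}$$

We use the standard expansion of a pseudodifferential operator on an oscillating function (Hörmander, 1985, Sect. 18.1). For $\chi\in C_c^\infty(0,1)$ and every $M'$, uniformly on $[0,1]$,

$$S(\chi e^{i\omega g_w})=\omega^{-\alpha}\tilde\chi_\omega e^{i\omega g_w}+O(\omega^{-M'}).$$

Here $\tilde\chi_\omega$ is supported in the support of $\chi$, and equals $c(g_w')^{-\alpha}\chi+O(1/\omega)$ in every $C^m$, with $c>0$. The bounds are uniform in $w$ and over bounded sets of $\chi$.

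Take an integer $j\ge\gamma/\alpha$ and a real $\chi\in C_c^\infty(I)$ equal to one on the middle half $I_0$ of $I$. Since $\Gamma_hu=E\{(Su_w)\circ g_w^{-1}\}$, applying the expansion $j$ times gives

$$\omega^{j\alpha}\Gamma_h^j(\chi e^{i\omega\cdot})=\chi_\omega e^{i\omega\cdot}+O(\omega^{-M-1}),\qquad\chi_\omega=\kappa\chi+O(1/\omega),$$

for a smooth positive function $\kappa$. Let $\Omega=(2\pi/|I_0|)\mathbb Z\cap[K,(1+\iota)K]$, so that $|\Omega|\asymp K$. For $a\in\mathbb R^\Omega$ put

$$\beta_a=\sum_\omega a_\omega\omega^{j\alpha}\Gamma_h^j(\chi\cos\omega\cdot).$$

The cosines are orthogonal on $I_0$, and the $O(1/\omega)$ terms contribute $O(K^{-1/2}|a|)$. With (8), this gives $\|\beta_a\|\asymp|a|$ and $\|\Gamma_h^{-j}\beta_a\|\lesssim K^{j\alpha}|a|$. By (4),

$$\sum_l\max(l,K)^{2\gamma}\langle\beta_a,\phi_l^h\rangle^2\lesssim K^{2\gamma}|a|^2.$$

Now let $a=K^{-\gamma}Z$ with $Z$ standard Gaussian. The centred Gaussian variables $Y_l=\max(l,K)^\gamma\langle\beta_a,\phi_l^h\rangle$ have total variance $O(K)$. Following Gluskin (1989), we apply the inequality of Šidák (1967):

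$$P(|Y_l|\le A\text{ for all }l)\ge\prod_lP(|Y_l|\le A)\ge\prod_le^{-C\operatorname{Var}Y_l}\ge e^{-C'K}.$$

On this event $\beta_a\in\mathcal B_h$ and $|a|^2\lesssim K^{1-2\gamma}$. A ball of radius $c\sqrt K$ has Gaussian measure at most $(Cc)^{|\Omega|}$. For small $c$, a maximal $c\sqrt K$-separated set of values of $Z$ in the event therefore has at least $e^K$ points. $\square$

### Proof of Theorem 1

Both levels are handled by a compactness–uniqueness argument, a device familiar from elliptic estimates. We pass to subsequences without comment.

*First level.* Put $\nu=\sigma^{-1}\|\tau-\tilde\tau\|+|h-\tilde h|$, and let $\mathrm{TV}_D$ be the total variation distance between the two laws of $D$. We claim that, for small $\delta$,

$$\min(1,\nu)\lesssim\mathrm{TV}_D.\tag{9}$$

Otherwise there are sequences with $\delta_k\to0$ and $\mathrm{TV}_D/\min(1,\nu_k)\to0$, along which $(\tau_k,h_k,\tilde\tau_k,\tilde h_k)\to(\tau,h,\tilde\tau,\tilde h)$.

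Suppose first that $\nu_k$ is bounded. Put $f_k=(\tilde\tau_k-\tau_k)/\sigma_k$ and

$$Z_k=\frac{p_{\tilde h_k}(w)\exp\{\langle r,f_k\circ g_w\rangle_H-\frac12\|f_k\circ g_w\|_H^2\}-p_{h_k}(w)}{\nu_k\,p_h(w)}.$$

By the Cameron–Martin formula, $E|E(Z_k\mid D_k)|=2\mathrm{TV}_D/\nu_k\to0$. There are two cases.

- If $\nu_k\to0$, then $Z_k$ converges in $L^2$ to $\langle r,f\circ g_w\rangle_H-w^T\dot hw+E(w^T\dot hw)$, for some $(f,\dot h)\ne0$.
- If $\nu_k$ has a positive limit, then $Z_k$ converges in $L^2$ to a positive multiple of $(p_{\tilde h}/p_h)\exp\{\langle r,f\circ g_w\rangle_H-\frac12\|f\circ g_w\|_H^2\}-1$, with $(f,\tilde h-h)\neq0$.

By Lemma 2(iii), conditioning either limit on $\mathcal F$ replaces $f\circ g_w$ by $(f\circ g_w)^\perp$. By Lemma 2(ii), the result is zero. This forces $f\circ g_w\in T_w$ for almost all $w$, and hence for all $w$. It also forces $\dot h=0$ in the first case and $\tilde h=h$ in the second. Lemma 1(iii) gives $f=0$, a contradiction.

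Suppose next that $\nu_k\to\infty$. Under $(\tau_k,h_k)$, we have $\min_{w'}\|\bar x-\overline{\tau_k^{w'}}\|_*=O_p(\sigma_k)$. Since $\mathrm{TV}_D\to0$, this also holds under $(\tilde\tau_k,\tilde h_k)$. So for almost every $w$ there are $w_k'$ with

$$\big\|\overline{\tilde\tau_k^w-\tau_k^{w_k'}}\big\|_*=o(\|\tilde\tau_k-\tau_k\|).$$

Taking limits and using Lemma 1(ii) gives $\tilde\tau=\tau$. Lemma 1(i) gives $|w_k'-w|\lesssim\|\tilde\tau_k-\tau_k\|$. Divide by $\|\tilde\tau_k-\tau_k\|$ and pass to the limit. We obtain $f$ with $\|f\|=1$ and $f\circ g_w\in T_w$ for all $w$, contrary to Lemma 1(iii). This proves (9).

*Second level.* Let the two parameters share the same $(\tau,h)$. We claim that, for small $\delta$,

$$|b-\tilde b|+\|\beta-\tilde\beta\|_*\lesssim E\big|E\{\mu(\eta)-\mu(\tilde\eta)\mid D\}\big|+\delta\|\beta-\tilde\beta\|.\tag{10}$$

Suppose not. Normalize the differences of the coefficients to $(a_k,u_k)$ with $|a_k|+\|u_k\|_*=1$, and put

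$$U_k=v^Ta_k+\langle r,(u_k)_w\rangle,\qquad G_k=\frac{p_{h_k}(w)}{p_h(w)}\int_0^1\mu'\{t\eta_k+(1-t)\tilde\eta_k\}\,dt,$$

where $h=\lim h_k$. In the setting of Lemma 2 we then have

$$\delta_k\to0,\qquad\delta_k\|u_k\|\to0,\qquad E|E(G_kU_k\mid D_k)|\to0.\tag{11}$$

Bounded sets of $L^2$ are relatively compact in $H^*$, so we may assume that the slopes converge in $H^*$. The bounded variables $G_k$ then converge in probability to $G=\int_0^1\mu'(\eta_t)\,dt>0$, where $\eta_t=t\eta+(1-t)\tilde\eta$ is formed from the limiting coefficients. Let $(a,u)$ be the weak limit of $(a_k,u_k)$, and put $U=v^Ta+\langle r,u_w\rangle$. Then $G_kU_k\to GU$ weakly in $L^2$, and Lemma 2(ii) gives $E(GU\mid\mathcal F)=0$.

We first show that $(a,u)=0$. By Lemma 2(iii), write $\eta_t=\eta_t^0+\zeta_t$ and $U=U^0+\zeta$. The first terms are $\mathcal F$-measurable. Given $\mathcal F$, the second terms are centred Gaussian with bounded variances. The logistic function satisfies

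$$e^{-|z|}\le\mu'(s+z)/\mu'(s)\le e^{|z|}.$$

With $G^0=\int_0^1\mu'(\eta_t^0)\,dt$, it follows that $E(G\mid\mathcal F)\ge cG^0$ and $E(G|\zeta|\mid\mathcal F)\le CG^0$. Since $U^0E(G\mid\mathcal F)=-E(G\zeta\mid\mathcal F)$, we obtain $|U^0|\le C/c$ almost surely.

Given $(v,w)$, however, $U^0$ is Gaussian with variance $\|(Su_w)^\perp\|_H^2$. A bounded Gaussian variable is degenerate, so $Su_w\in T_w$ for almost all $w$. By weak continuity in $w$, this holds for all $w$, and (A4) gives $u=0$. Then $v^Ta\,E(G\mid\mathcal F)=0$, so $a=0$.

Thus $a_k\to0$, $u_k\to0$ weakly in $H^*$, and $\|u_k\|_*\to1$. We next show that $U_k$ can be recovered from the data. Choose integers $J$ with $J^\alpha\asymp\|u_k\|/\delta_k$. By (11),

$$J\to\infty,\qquad\sigma_kJ\to0,\qquad J^\alpha/n_k\to0,\qquad J^{-\alpha/2}\|u_k\|\to0.$$

So $q=\Lambda_Ju_k$ satisfies $\|q-u_k\|_*\to0$. For a derivative $\partial^m$ in $w$ of order $m\le d+1$,

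$$\|\partial^mq_w\|\lesssim\|q\|_{H^m}\lesssim J^{m+\alpha/2},\qquad\|\partial^mq_w\|_*\lesssim J^m.\tag{12}$$

To check the last bound, split a unit vector $f\in H$ into $f_1=\Lambda_Jf$ and $f_2=f-f_1$. Then

$$|\langle f_1,\partial^mq_w\rangle|=|\langle\partial^m(f_1\circ g_w^{-1}),q\rangle|\lesssim\|f_1\|_{H^{\alpha/2+m}}\lesssim J^m.$$

For $f_2$, combine $\|f_2\|\lesssim J^{-\alpha/2}$ with the first bound in (12).

By (5) and (12), the derivatives of order $m$ of the field $w'\mapsto\langle\xi,q_{w'}\rangle$ have standard deviation $O(J^m)$. The field is independent of $w$. The Sobolev inequality on the ball of radius $1/J$ around $w$ therefore bounds its gradient on that ball by $O_p(J)$. Since $\hat w-w=O_p(\sigma_k)$, we get

$$\langle\xi,q_{\hat w}\rangle=\langle\xi,q_w\rangle+O_p(\sigma_kJ)=U_k+o_p(1).$$

Now pair the last term of (6) with $q_{\hat w}$. Removing the bar costs $O_p(J^{\alpha/2}/n_k)=o_p(1)$, and what remains is

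$$\big\langle\sigma_k^{-1}(\tau_k^w-\tau_k^{\hat w})\circ g_{\hat w}^{-1},\,q\big\rangle.$$

The first argument is $O_p(1)$ in every $C^m$, and so is tight in $H$. Since $q\to0$ weakly in $H^*$, the pairing is $o_p(1)$. Hence the $D_k$-measurable variable $\hat U_k=\langle\hat\xi,q_{\hat w}\rangle$ equals $U_k+o_p(1)$.

By (11), $E(G_kU_k\tanh\hat U_k)\to0$, and so $E(GU_k\tanh U_k)\to0$. As $G>0$, this forces $U_k\to0$ in probability. But given $(v,w)$, the variable $U_k$ is Gaussian with variance bounded away from zero. This contradiction proves (10).

*Conclusion.* Let $\theta'=(\tau,h,\tilde b,\tilde\beta)$. Lemma 3(i) and (9) give

$$\mathrm{TV}(P_\theta,P_{\theta'})\le\mathrm{TV}(P_\theta,P_{\tilde\theta})+C\min(1,\nu)\lesssim d_H(P_\theta,P_{\tilde\theta}).$$

The left side is the expectation in (10). Adding (9) and (10) proves the theorem. $\square$

### Proof of Theorem 2 and Corollary 1

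Put $\varepsilon_N=(K_N/N)^{1/2}=K_N^{-(\alpha+2\gamma-1)/2}$. We first show that the net has at most $e^{CK_N}$ points.

Grids for $\tau$, $h$ and $b$, with meshes $\sigma/N$, $1/N$ and $1/N$, have log-cardinality $O(\log(N/\sigma))=O(K_N)$. Let $\tilde h$ be the grid point nearest to $h$. Expand $\beta\in\mathcal B_h$ in the basis $(\phi_l^{\tilde h})$, and take $2^{j_1}$ to be a large multiple of $K_N$.

By Lemma 3(ii) and (4), the block $2^j\le l<2^{j+1}$ has $*$-norm $O(2^{-j(\alpha+2\gamma-1)/2})$ for $j\le j_1$. The remaining tail has $*$-norm at most a small multiple of $\varepsilon_N$. Covering block $j$ to accuracy $c2^{j-j_1}\varepsilon_N$ costs log-cardinality $O(2^j(1+j_1-j))$. These costs sum to $O(K_N)$. Moving the centres into $\Theta$ at most doubles the radius.

The next step is the usual likelihood argument; compare Wong and Shen (1995). Let $\theta_0$ be a net point nearest to $\theta$. Lemma 3(i) gives $\chi^2(P_\theta,P_{\theta_0})\lesssim K_N/N$, so by Markov's inequality

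$$P_\theta\Big\{\prod_i L_\theta/L_{\theta_0}>e^{tK_N/2}\Big\}\le e^{(C-t/2)K_N}.$$

If $d_H^2(P_{\theta'},P_\theta)>t\varepsilon_N^2$, Markov's inequality for the square root of the likelihood ratio gives

$$P_\theta\Big\{\prod_i L_{\theta'}/L_\theta\ge e^{-tK_N/2}\Big\}\le e^{-tK_N/4}.$$

Sum over the net and integrate over large $t$ to obtain

$$E_\theta\,d_H^2(P_{\hat\theta},P_\theta)\lesssim K_N/N.\tag{13}$$

Replace the law of $D$ in $P_{\hat\theta}$ by its law under $\theta$. By the triangle inequality, this at most doubles the Hellinger distance to $P_\theta$. The square of the resulting distance dominates a multiple of the mean of $(\pi_{\hat\theta}-\pi_\theta)^2$ over $D$. This proves Corollary 1.

Theorem 2 is trivial if $\delta$ is bounded below, so let $\delta$ be small. Apply (4), Lemma 3(ii) with $\tilde h=\hat h$, and Theorem 1. For every $J\ge1$,

$$\begin{aligned}\|\hat\beta-\beta\|&\lesssim J^{\alpha/2}\{\|\hat\beta-\beta\|_*+|\hat h-h|\}+J^{1/2-\gamma}\\&\lesssim J^{\alpha/2}\{d_H(P_{\hat\theta},P_\theta)+\delta\|\hat\beta-\beta\|\}+J^{1/2-\gamma}.\end{aligned}$$

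Take $J=\lfloor\min(K_N,c\delta^{-2/\alpha})\rfloor$, with $c$ small enough to absorb the term in $\delta$. By (13),

$$E_\theta\|\hat\beta-\beta\|^2\lesssim J^\alpha K_N/N+J^{1-2\gamma}\lesssim K_N^{1-2\gamma}+\delta^{2(2\gamma-1)/\alpha}.$$

This is the stated bound. $\square$

### Proof of Theorem 3

Fix $\tau$ and $h$, set $b=0$, and use the slopes of Lemma 4. Put $\eta^\circ=\langle r,\beta_w^\circ\rangle$. The $*$-norm is equivalent to the $H^{-\alpha/2}(\mathbb R)$ norm of the extension by zero. So by (8), for every fixed $q$,

$$\|\eta-\eta^\circ\|_{L^q}\lesssim K^{-M},\qquad\|\eta^\circ\|_{L^q}\lesssim s_K:=K^{(1-\alpha-2\gamma)/2}.$$

The complete curve $x=\tau^w+\sigma r$ carries at least as much information about $\eta$ as $D$ does. Given $x$, the density of $w$ is

$$p_x(w)\propto p_h(w)\exp\{\sigma^{-2}\langle x,\tau^w\rangle_H-\tfrac12\sigma^{-2}\|\tau^w\|_H^2\}.$$

It has a smooth version, because $w\mapsto\tau^w$ is smooth into $H$, and it vanishes to infinite order on the boundary of $W$. Let $\partial$ denote differentiation in $w_1$ with $x$ fixed. At the true $w$,

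$$\partial\log p_x=\partial\log p_h+\sigma^{-1}\langle r,\partial\tau^w\rangle_H.$$

Higher derivatives of $\log p_x$ are $O(\sigma^{-2})$ in every $L^q$. Therefore, under the joint law of $(w,x)$,

$$\|\partial^mp_x/p_x\|_{L^q}\lesssim\sigma^{-m}\quad\text{for all fixed }m,q.\tag{14}$$

*Step 1: information lost through the warp.* Let $B$ be the sum (7) with $a_\omega$ replaced by $a_\omega/(i\omega)$. By (8), $\|B\|_*+\|B'-\beta^\circ\|_*\lesssim s_K/K$. The functions $B_w$ are supported in a fixed compact subset of $(0,1)$, where $1/\psi_1$ is smooth. Put $F=\sigma^{-1}\langle x-\tau^w,B_w/\psi_1\rangle$. Then $\|F\|_{L^4}\lesssim s_K/K$ and

$$\partial F=\langle r,(B')_w\rangle+\Big\langle r,\frac{B_w\psi_1'}{\psi_1g_w'}\Big\rangle-\frac1\sigma\Big\langle\partial\tau^w,\frac{B_w}{\psi_1}\Big\rangle.$$

Thus $\|\partial F-\eta^\circ\|_{L^2}\lesssim s_K/(\sigma K)$. Integration by parts gives $E(\partial F\mid x)=-E(F\,\partial\log p_x\mid x)$. By (14),

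$$\|E(\eta^\circ\mid D)\|_{L^2}\lesssim s_K/(\sigma K).\tag{15}$$

*Step 2: information lost through measurement.* Given $w$, the covariance matrix of $r(j/n)+\epsilon_j$ is at least $\rho_3I$. The covariances of these variables with $\eta^\circ$ are $f(j/n)$, where $f=S\beta_w^\circ$. By (8), $\|f\|\lesssim K^{-\alpha}|a|$ and $\|f'\|\lesssim K^{1-\alpha}|a|$. Also $\sum_jf(j/n)^2\le n\|f\|^2+2\|f\|\|f'\|$. Hence

$$E\{E(\eta^\circ\mid D)^2\}\le E\{E(\eta^\circ\mid w,D)^2\}\lesssim s_K^2(n+K)K^{-\alpha}.\tag{16}$$

*Step 3: the threshold.* Let $P_0$ be the law with $\beta=0$. We have $\mathrm{KL}(P_\theta,P_0)\le4E(\pi_\theta-1/2)^2$ and $\mu(z)=1/2+z/4+O(|z|^3)$. Take $M$ large and note that $s_K^4\le K^{-2}$. Then (15) and (16) give

$$\mathrm{KL}(P_\theta,P_0)\lesssim s_K^2\,\omega_K,\qquad\omega_K=\min\{1,(\sigma K)^{-2},(n+K)K^{-\alpha}\}+K^{-2}.$$

By Fano's inequality (Tsybakov, 2009, Ch. 2), any test among the $e^K$ slopes errs with probability at least $1-(N\max\mathrm{KL}+\log2)/K$. So, for large $K$,

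$$\mathcal R\gtrsim K^{1-2\gamma}\quad\text{whenever}\quad(K_N/K)^{\alpha+2\gamma}\omega_K\le c.$$

Taking $K$ to be a large multiple of $K_N$ gives the first term of the lower bound.

Suppose that $\sigma K_N\to\infty$ or $nK_N^{-\alpha}\to0$ along a subsequence. For every fixed $t>0$, the choice $K=tK_N$ has $\omega_K\to0$, and so is eventually admissible. Letting $t\downarrow0$ shows that $\mathcal R/K_N^{1-2\gamma}\to\infty$ along the subsequence. Both conditions are therefore necessary, and Theorem 2 shows that together they are sufficient.

*Step 4: the registration term.* We construct a slope whose sign cannot be detected. Using a narrow frequency band to suppress low moments is an idea from the study of shifts (Bandeira et al., 2020). Nonlinear warps also require localization in time.

We may assume $\sigma\ge1/N$, since otherwise the first term dominates. Fix $0<\varepsilon<1$ and let $K=N^\varepsilon/\sigma$, so that $N^\varepsilon\le K\le N^2$. Choose an integer $q_0\ge2/\{\varepsilon(\gamma-1/2)\}$, take $M\ge2/\varepsilon$, and let $\iota$ be small in terms of $q_0$. Lemma 4 supplies $\beta$ with $\pm\beta\in\mathcal B_h$ and $\|\beta\|^2\gtrsim K^{1-2\gamma}$.

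The function $\mu(z)-\mu(-z)$ is odd and has bounded derivatives. By Taylor's formula, the laws for $\beta$ and $-\beta$ have total variation distance at most

$$C\sum_{q<q_0,\ q\text{ odd}}E\big|E\{(\eta^\circ)^q\mid x\}\big|+O(N^{-2}).\tag{17}$$

Expand $(\eta^\circ)^q$ using (7), with $\chi_{-\omega}$ the complex conjugate of $\chi_\omega$. The coefficients have total absolute value at most $(\sum|a_\omega|)^q\lesssim N^q$. They multiply integrals

$$\int_{[0,1]^q}\int_W\exp\Big\{i\sum_{j=1}^q\omega_jg_w(t_j)\Big\}\mathcal A(w,t)\,dw\,dt,\qquad\omega_j\in\pm\Omega,$$

where

$$\mathcal A(w,t)=p_x(w)\prod_{j=1}^q\frac{(x-\tau^w)(t_j)}{\sigma}\,\chi_{\omega_j}(g_w(t_j))\,g_w'(t_j).$$

The phase is affine in $w_1$, with slope $\sum_j\omega_j\psi_1(t_j)$. Unless $\mathcal A(\cdot,t)$ vanishes identically, the $t_j$ lie within $C\iota$ of each other in a fixed compact subset of $(0,1)$. Because $q$ is odd, $|\sum\omega_j|\ge(1-q_0\iota)K$. For small $\iota$, therefore,

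$$\Big|\sum_j\omega_j\psi_1(t_j)\Big|\ge\psi_1(t_1)(1-q_0\iota)K-Cq_0\iota K\ge cK.$$

By (14) and Leibniz's rule, $E\int|\partial^m\mathcal A|\,dw\lesssim\sigma^{-m}$, uniformly in $t$. After $m$ integrations by parts in $w_1$, each integral has expected modulus $O((\sigma K)^{-m})=O(N^{-\varepsilon m})$.

For large $m$, (17) is thus $O(N^{-2})$, and the laws of the two samples are at total variation distance $O(1/N)$. The two-point bound gives

$$\mathcal R\gtrsim K^{1-2\gamma}=N^{-\varepsilon(2\gamma-1)}\sigma^{2\gamma-1}.$$

Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

### Proof of Theorem 4

Replacing $\rho$ by $\tilde\rho$ multiplies the variance of every linear functional of $(r,\epsilon)$ by $1+O(|\rho-\tilde\rho|)$. Hence Lemma 3(ii) holds with $|h-\tilde h|+|\rho-\tilde\rho|$ in place of $|h-\tilde h|$. Since $\log n\le K_N$, the net still has log-cardinality $O(K_N)$.

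Let $\Sigma_\rho$ be the covariance matrix of $r(j/n)+\epsilon_j$, and put

$$\Xi=\Sigma_\rho^{-1/2}(\Sigma_{\tilde\rho}-\Sigma_\rho)\Sigma_\rho^{-1/2},\qquad\nu_\rho=\|\Xi\|_{HS}+|\rho-\tilde\rho|\lesssim\sqrt n\,|\rho-\tilde\rho|.$$

Given $(v,w)$, the vector $(x_1,\dots,x_n,\eta)$ is Gaussian. Its relative change of covariance has operator norm $O(|\rho-\tilde\rho|)$ and extends $\Xi$ by at most one dimension. Its Hilbert–Schmidt norm is therefore $O(\nu_\rho)$. For small $\nu_\rho$, changing $\rho$ alone thus gives a likelihood ratio within $O(\nu_\rho)$ of one in any fixed $L^q$. By Hölder's inequality, Lemma 3(i) remains valid for small $\Delta$, and (13) follows as before.

It remains to prove that, for large $n$,

$$\min(1,\nu_\rho)\lesssim d_H(P_\theta,P_{\tilde\theta}).\tag{18}$$

Indeed, (18) and the triangle inequality allow us to replace $\hat\rho$ by the true $\rho$, apply Theorem 1, and finish as in the proof of Theorem 2.

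All the functions $\tau^w$ are polynomials of degree less than some fixed $m$. Linear contrasts of the measurements that annihilate these polynomials are centred Gaussian, whatever $\tau$ and $h$ are. Let $\Xi_0$ be the compression of $\Xi$ to the standardized contrasts. The product formula for Gaussian Hellinger affinities gives $d_H\gtrsim\min(1,\|\Xi_0\|_{HS})$. The contrasts have codimension $m$, so $\|\Xi\|_{HS}\le\|\Xi_0\|_{HS}+C|\rho-\tilde\rho|$. It is therefore enough to show that $|\rho-\tilde\rho|\lesssim\|\Xi_0\|_{op}$.

Suppose that this fails along a sequence with $n\to\infty$. Divide the differences of the spectral densities and of the error variances by $|\rho-\tilde\rho|$. Along a subsequence they converge to some $(f,s)\ne0$. By the Matérn formula, $f$ is either zero or asymptotic to a nonzero multiple of $|\omega|^{-\alpha}$ or $|\omega|^{-\alpha-2}$.

Take as contrast the $m$th difference of consecutive measurements. The contribution of $r$ vanishes in the limit, which gives $s=0$.

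Next, fix a nonzero real $\chi\in C_c^\infty(0,1)$ and let $u=(\chi\cos\omega_0\cdot)^{(m)}$. Take as weights $n^{m-1}$ times the $m$th differences of the sampled values of $\chi\cos\omega_0\cdot$. These define contrasts converging to $\langle r,u\rangle$, which gives $\int f|\hat u|^2=0$, where $\hat u$ is the Fourier transform of $u$. For large $\omega_0$ this is impossible unless $f=0$, because $\hat u$ decays faster than any power away from $\pm\omega_0$. The contradiction proves (18). $\square$
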